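# Learning One Edge of a Gaussian Tree on Distributed Data: Samples versus Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of bits needed to learn a tree-structured Gaussian graphical model whose $d$ features are split between machines. The sign method of Tavassolipour, Motahari and Manzuri Shalmani sends one bit per entry of the data matrix. We show that, at its sample size, this cost is necessary up to a constant factor even in a much easier problem: there are two machines, they interact freely, and only one edge is unknown. More samples lower the cost in discrete steps. If the edge has correlation $\rho$ and the sample size satisfies $n^{\ell-1}\ll d\ll n^{\ell}$, the optimal cost is $\Theta(d/\rho^{2\ell})$ bits, with constants independent of $\rho$ and $\ell$.

**Index Terms.** Structure learning, Gaussian graphical model, communication complexity, hypercontractivity.

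## 1 Introduction

Data on the same individuals are often collected at several sites, each recording different features. Learning a dependence between two sites then requires communication. Tavassolipour, Motahari and Manzuri Shalmani [1] studied this vertical model for tree-structured Gaussian graphical models (GGMs) and showed that the signs of the data determine the tree. When the edge correlations are at least $\rho$ and bounded away from one, their sign method uses $n=O(\rho^{-2}\ln d)$ samples and $nd$ bits.

The model of [1] lets a machine hold many features, but its analysis gives each machine only one. This suggests several savings. Edges inside a machine can be learned locally, features can be encoded jointly, and machines can talk to each other, as the conclusion of [1] proposes. That paper also asks whether bits are better spent on many coarse samples or on a few fine ones.

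We measure these savings on a very favorable instance. Two machines each hold a known subtree, and only the edge joining the subtrees is missing. For subtrees with summable correlations, such as chains, the optimal cost at constant error probability is as follows.

| Samples | Optimal number of bits | Result |
|---|---|---|
| $n\asymp\rho^{-2}\ln d$, as in [1] | $\Theta(nd)=\Theta(d\ln d/\rho^2)$ | Corollary 1 |
| $d^{1/\ell}\ll n\ll d^{1/(\ell-1)}$, $\ell\ge2$ | $\Theta(d/\rho^{2\ell})$ | Theorem 2 |
| $n\gg d$ | $\Theta(d/\rho^2)$ | Theorem 2 |

At the sample size of [1], one edge therefore costs as much as the whole tree. The factor $\ln d$ can be removed, but only with polynomially many samples.

Section 2 reviews earlier work, and Section 3 sets up the problem and the methods. Sections 4 and 5 treat small and polynomial sample sizes, and Section 6 concludes.

## 2 Related Work

### 2.1 Structure Learning

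The Chow–Liu algorithm [2] finds the maximum likelihood tree. Tan et al. [3] analyzed its error exponent for GGMs, and Wang et al. [4] obtained optimal sample complexities. These works assume centralized data.

When the features on each machine are independent, our problem is a two-party Gaussian version of the light bulb problem. Valiant's fast algorithm for that problem [5] takes products of coordinates and sums groups of vectors. Our protocol combines these operations with the repeated halving used by Håstad and Wigderson for sparse set disjointness [6].

### 2.2 Distributed Statistical Inference

Hadar et al. [7] showed that estimating one correlation to accuracy $\rho$ takes $\Theta(1/\rho^2)$ bits, even with interaction. Sahasranand and Tyagi [8] showed that testing the correlation of a $d$-vector with a scalar takes $\Theta(d/\rho^2)$ bits. These are the closest lower bounds we know. They hold for every sample size, so arguments of their kind cannot go beyond the last row of the table. Tan and Han [9] study sparse covariance estimation in the vertical model. Dagan and Shamir [10] prove sample–communication tradeoffs for finding a correlated pair when the samples, rather than the features, are split. We know of no earlier interactive lower bound for our problem that is superlinear in $d$ at fixed $\rho$ and constant error.

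Our proofs borrow several ideas. Shifting a correlation by common randomness comes from [7]. Bounding the Fourier levels of a protocol is the approach of Girish et al. [11]. We control the coefficients we need at all levels at once, using Beckner's inequality [12]. Lemma 6 is a relative of the correlation inequality of Chakrabarti and Regev [13]. Lemma 5 is a limiting form of the polynomial decompositions of Kane [14] and of De and Servedio [15].

## 3 Problem Statement and Proposed Methods

Let $d=2m$. Machine $\mathcal M_1$ stores the variables $x_1,\dots,x_m$ and machine $\mathcal M_2$ stores $y_1,\dots,y_m$, all with zero mean and unit variance. Each group is a known tree-structured GGM with edge correlations in $[0,\beta]$, where $\beta<1$. Their correlation matrices are $Q$ and $Q'$. An unknown edge $(J,K)$ of known correlation $0<\rho\le 1/2$ joins the two trees, so that
$$\mathbb E[x_jy_k]=\rho\,Q_{jJ}Q'_{Kk}.$$
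The $n$ i.i.d. samples of $x_j$ and $y_k$ form the vectors $X_j,Y_k\in\mathbb R^n$.

Let $\Lambda$ be an upper bound on the row sums of $Q$ and $Q'$. For maximum degree $\Delta$ with $(\Delta-1)\beta<1$, one can take $\Lambda=(1+\beta)/(1-(\Delta-1)\beta)$. This covers all chains.

A $B$-bit protocol exchanges at most $B$ bits, in any number of rounds and with any randomness. The central machine sees the transcript and outputs $(\hat J,\hat K)$. We write $B^*(n,\delta)$ for the least $B$ that allows error probability at most $\delta$ for every $(J,K)$. The letters $c,C$ denote positive absolute constants.

**Remark 1.** Our lower bounds also hold when each subtree is spread over several machines, since two machines can simulate them.

### 3.1 Proposed Methods

**Sign Method.** This is the baseline from [1]. The machines send all signs, and the central machine picks the pair $(j,k)$ with the most agreements. A pair of correlation $r$ agrees with probability $\frac12+\frac1\pi\arcsin r$, and wrong pairs have $r\le\rho\beta$. By Hoeffding's inequality and a union bound, the error is at most $\delta$ with
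$$n_0=\left\lceil\frac{2\pi^2\ln(m^2/\delta)}{\rho^2(1-\beta)^2}\right\rceil \tag{1}$$
samples.

**Product-Sum Method.** Each machine keeps a list of candidate endpoints. It multiplies $\ell$ samples of each candidate, sums these products over the list, and sends the sum coarsely quantized. From many such sums, the other machine discards half of its own list. Section 5 gives the details.

### 3.2 Gaussian Tools

Integrals, norms and densities refer to the standard Gaussian measure on $\mathbb R^n$. Put $\langle f,g\rangle=\int fg$, and $D(f)=\int f\ln f$ for a density $f$. Let $H_\nu$ be the orthonormal Hermite polynomials. The parts of $f$ of degree $s$ and of degree below $s$ are $f^{=s}$ and $f^{<s}$. For complex $|z|\le1$, let $T_zf=\sum_s z^sf^{=s}$. For real $r$, $\langle f,T_rg\rangle$ is the mean of $f(X)g(Y)$ over an $r$-correlated pair. We use three known inequalities.

- **(F1)** Hypercontractivity [16]: $\|T_rf\|_4\le\|f\|_2$ for $0\le r\le 3^{-1/2}$. Hence $\|h\|_4\le3^{L/2}\|h\|_2$ for polynomials of degree at most $L$. By Minkowski's inequality, this extends to vector-valued $h$.
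- **(F2)** Beckner's inequality [12]: if $0\le t\le1$ and $p=1+t^2$, then $|\langle f,T_{\pm it}g\rangle|\le\|f\|_p\|g\|_p$.
- **(F3)** Gaussian decoupling [17, Theorem 1]: since $Q\preceq\Lambda I$, nonnegative functions satisfy $\mathbb E\prod_jh_j(X_j)\le\prod_j\|h_j\|_\Lambda$.

## 4 Structure Learning with Few Samples

For lower bounds, we take $(J,K)$ uniform and fix the randomness of the protocol. The transcripts then partition the inputs into at most $2^B$ rectangles.

Let $P^r_{jk}$ be the law of the data when the edge is $(j,k)$ with correlation $r$, and let $P_0$ be the law for $r=0$. Under $P_0$, the two machines are independent given the rectangle $R$. Let $f_{R,j}$ and $g_{R,k}$ be the conditional densities of $X_j$ and $Y_k$. By the tree factorization, $dP^r_{jk}/dP_0$ is the kernel of $T_r$ evaluated at $(X_j,Y_k)$. So for bounded $v,v'$,
$$\mathbb E^r_{jk}\big[\mathbf 1_R\,v(X_j)v'(Y_k)\big]=P_0(R)\,\langle vf_{R,j},T_r(v'g_{R,k})\rangle. \tag{2}$$

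We study the probability that the protocol learns little about both endpoints, as a function of $r$. It is close to one at $r=0$, and its Taylor series shows that it is still close to one at $r=\rho$.

### 4.1 Light Features

**Lemma 1.** *Let $E$ be an event determined by the data of $\mathcal M_1$, and let $f_j$ be the density of $X_j$ given $E$. Then $\sum_jD(f_j)\le\Lambda\ln(1/P_0(E))$. The same holds for $\mathcal M_2$.*

*Proof.* By Jensen's inequality and (F3),
$$e^{\sum_jD(f_j)/\Lambda}\le\mathbb E_0\Big[\prod_jf_j(X_j)^{1/\Lambda}\,\Big|\,E\Big]\le \frac1{P_0(E)}.\qquad\square$$

**Definition 1 (Light Features).** Fix $u\ge1/32$. Let $a_j$ indicate that $f_{R,j}(X_j)\le e^u$ and $j\ne\hat J$. Let $b_k$ indicate that $g_{R,k}(Y_k)\le e^u$. Put $\bar a=\mathbf 1-a$, $\bar b=\mathbf 1-b$ and $\epsilon=\mathbb E_0(|\bar a|^2+|\bar b|^2)/m$.

**Lemma 2.** $\epsilon\le 46\Lambda B/(mu)+1/m$.

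*Proof.* The function $\varphi(v)=v\ln v-v+1$ is nonnegative, and $D(f)=\int\varphi(f)$. For $v>e^u$,
$$\varphi(v)/v\ge u-1+e^{-u}\ge u^2/(2+u)\ge u/65.$$
Hence $\int_{f>e^u}f\le65D(f)/u$. Sum over the features, and use Lemma 1 and $\mathbb E_0\ln(1/P_0(R))\le B\ln2$. $\square$

Define
$$f_R=\frac1m\sum_{j\ne\hat J}f_{R,j}\mathbf 1_{f_{R,j}\le e^u},\qquad g_R=\frac1m\sum_kg_{R,k}\mathbf 1_{g_{R,k}\le e^u},$$
and let $F(z)=\mathbb E_0\langle f_R,T_zg_R\rangle=\sum_sc_sz^s$. By (2), $F(r)=m^{-2}\sum_{j,k}P^r_{jk}(a_jb_k=1)$ for real $|r|<1$. Therefore
$$0\le F(r)\le1,\qquad F(0)\ge1-\epsilon,\qquad F(\rho)\le\Pr(\hat J\ne J). \tag{3}$$

### 4.2 Complex Correlations

**Lemma 3.** *Let $F(z)$ be any finite convex combination of terms $\langle f,T_zg\rangle$ with $0\le f,g\le e^u$. If $|x|<1$, $t=|y|/(1-|x|)\le1$ and $p=1+t^2$, then*
$$|F(x+iy)|\le e^{2ut^2/p}F(x)^{1/p}. \tag{4}$$

*Proof.* Replacing $g$ by $g(-\,\cdot)$ if necessary, assume $x\ge0$. For a standard normal vector $W$, put $f_W=f(\sqrt xW+\sqrt{1-x}\,\cdot)$, and define $g_W$ likewise. Then
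$$\langle f,T_{x+(1-x)w}g\rangle=\mathbb E_W\langle f_W,T_wg_W\rangle.$$
This holds for $w\in[0,1]$ by comparing covariances, and for complex $|w|\le1$ by analytic continuation. Take $w=\pm it$. By (F2),
$$|\langle f_W,T_wg_W\rangle|\le e^{2u(p-1)/p}\Big(\int f_W\int g_W\Big)^{1/p}.$$
Average, and apply Jensen's inequality and the identity at $w=0$. $\square$

For the function in (3), Lemma 3 gives $|F(z)|\le e^{8u|z|^2}$ when $|z|\le1/2$. This also holds for $1/2\le|z|\le1$, because $|F(z)|\le\mathbb E_0\|f_R\|_2\|g_R\|_2\le e^u$. Cauchy's estimate on $|z|=2\rho$ now yields
$$\sum_{s>L}|c_s|\rho^s\le2^{-L}e^{32u\rho^2}. \tag{5}$$

Next, on the square $|x|,|y|\le\rho$, Lemma 3 gives $|F(x+iy)|\le e^{8u\rho^2}F(x)^{1/2}$. For $z$ on its boundary, one of $z,iz,-z,-iz$ has real part $\rho$. The maximum principle for $F(z)F(iz)F(-z)F(-iz)$ thus gives
$$F(\rho)\ge F(0)^8e^{-64u\rho^2}. \tag{6}$$

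### 4.3 Terms of Low Degree

The sample size enters through the number of polynomials of low degree.

**Lemma 4.** *Assume $\Lambda\le m$. Let $V=\sum_{s=1}^L\rho^{2s}\binom{n+s-1}s$ and $\eta=3^LV\sqrt{\Lambda/m}$. Then*
$$\Big|\sum_{s=1}^Lc_s\rho^s\Big|\le\frac\epsilon4+4\sqrt\eta.$$

*Proof.* All expectations are under $P_0$. Let $\phi=(H_\nu)_{1\le|\nu|\le L}$ and $\Gamma=\operatorname{diag}(\rho^{|\nu|})$, so that $\operatorname{tr}\Gamma^2=V$. Put $G_{jk}=\phi(X_j)^T\Gamma\phi(Y_k)$. By conditional independence given $R$, the sum equals $m^{-2}\mathbb E[a^TGb]$.

For vector-valued $h$, the Hermite expansion gives
$$\mathbb E\Big|\frac1m\sum_jh(X_j)-\int h\Big|^2=\frac1{m^2}\sum_{j,j'}\sum_{s\ge1}Q_{jj'}^s\|h^{=s}\|_2^2\le\frac\Lambda m\|h\|_2^2, \tag{7}$$
and likewise for the $Y_k$. Taking $h=\Gamma\phi$ shows that $\mathbb E|G\mathbf 1|^2/m^3$ and $\mathbb E|G^T\mathbf 1|^2/m^3$ are at most $\Lambda V/m\le\eta$.

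Let $U$ have rows $m^{-1/2}\phi(X_j)^T\Gamma$, and let $S=\frac1m\sum_k\phi(Y_k)\phi(Y_k)^T$. Then $GG^T/m^2=USU^T$, so
$$\|G\|_{\rm op}^2/m^2\le\rho^2+\xi,\qquad \xi=\|U^TU-\Gamma^2\|_F+\|U(S-I)U^T\|_F.$$
Apply (7) and (F1) with $h=(\Gamma\phi)(\Gamma\phi)^T$. This bounds the mean of the first term of $\xi$ by $\eta$. Given $U$, the choice $h=(U\phi)(U\phi)^T$ bounds the mean of the second term by $3^L\sqrt{\Lambda/m}\,\|U\|_F^2$. Since $\mathbb E\|U\|_F^2=V$, we get $\mathbb E\xi\le2\eta$.

Finally, write
$$a^TGb=\mathbf 1^TGb-\bar a^TG\mathbf 1+\bar a^TG\bar b$$
and divide by $m^2$. Each of the first two terms has mean absolute value at most $\sqrt\eta$. The third is at most $\rho(|\bar a|^2+|\bar b|^2)/(2m)+\sqrt\xi$ in absolute value. Adding these bounds proves the lemma. $\square$

### 4.4 Probability of Correct Recovery

**Theorem 1.** *Assume $m\ge32$ and $m>\Lambda$. Put*
$$\lambda=\ln\frac m\Lambda,\qquad\kappa=\frac{\lambda}{\ln(e+n\rho^2/\lambda)}.$$
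*For uniform $(J,K)$, every $B$-bit protocol satisfies*
$$\Pr(\hat J=J)\le C\frac{\Lambda\rho^2B}{m\kappa}+Ce^{-c\kappa}. \tag{8}$$
*Moreover, for $0<\delta\le1/4$,*
$$B^*(n,\delta)\ge\frac{c\,m}{\Lambda\rho^2}\Big(\kappa+\ln\frac1\delta\Big). \tag{9}$$

*Proof.* For (8) we may assume $\kappa\ge40$. Take $L=\lfloor\kappa/40\rfloor$ and $u=L/(128\rho^2)$. With $v=L/(L+n\rho^2)$, the binomial series gives
$$V\le v^{-L}(1-v\rho^2)^{-n}\le v^{-L}e^{4L/3}\le\big(4(1+n\rho^2/L)\big)^L.$$
Let $w=e+n\rho^2/\lambda$. The function $L\ln(12(1+n\rho^2/L))$ increases with $L$, and $1+n\rho^2/\kappa\le w^2$. Hence
$$\ln(3^LV)\le\frac\kappa{40}\ln(480w^2)\le\frac\lambda4,$$
so $\eta\le e^{-\lambda/4}$. By (3), (5) and Lemma 4,
$$\Pr(\hat J=J)\le1-F(\rho)\le\tfrac54\epsilon+4e^{-\lambda/8}+2^{-L}e^{L/4}.$$
Lemma 2 and $\kappa\le\lambda\le\ln m$ give (8).

For (9), take instead $u=\ln(1/\delta)/(128\rho^2)$. By (3) and (6), $\delta\ge F(0)^8\sqrt\delta$. Thus $F(0)^8\le1/2$ and $\epsilon\ge1/16$. Lemma 2 gives $B\ge cm\ln(1/\delta)/(\Lambda\rho^2)$. This proves (9) when $\kappa$ is below any fixed constant. For larger $\kappa$, (8) supplies the remaining term. $\square$

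**Corollary 1.** *Fix $\beta$, $\Lambda$ and $A\ge1$. For large $m$, uniformly in $\rho\le1/2$, $\delta\le1/4$ and $n_0\le n\le An_0$,*
$$B^*(n,\delta)=\Theta(nd).$$

*Proof.* The sign method gives the upper bound. If $\delta\le1/m$, the term $\ln(1/\delta)$ in (9) matches (1). Otherwise $n\rho^2=O(\ln m)$, so $\kappa=\Omega(\ln m)$. $\square$

**Remark 2.** For fixed $\rho$ and $\Lambda$, we have $\kappa\to\infty$ whenever $n=d^{o(1)}$. So $O(d)$ bits can suffice only when $n=d^{\Omega(1)}$.

## 5 Structure Learning with Polynomially Many Samples

A product of $\ell$ samples behaves like a new sample with correlation $\rho^\ell$, and there are about $n^\ell$ such products. The product-sum method needs more products than features. The next theorem shows that using the smallest such $\ell$ is optimal among all protocols.

**Theorem 2.** *Fix $\rho$, $\beta$, $\Lambda$ and an integer $\ell\ge1$. Let $m\to\infty$ with $n^{\ell-1}=o(m)$ and $m=o(n^\ell)$. For all large $m$,*
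$$\frac{c}{\Lambda}\cdot\frac m{\rho^{2\ell}}\le B^*(n,1/4)\le\frac{C\Lambda}{(1-\beta)^2}\cdot\frac m{\rho^{2\ell}}.$$

Appendix A proves the lower bound.

*Proof of the upper bound.* There are stages $t=0,\dots,\lceil\log_2\ln m\rceil-1$. At stage $t$ each list has $m_t=\lceil m2^{-t}\rceil$ features. The stage uses $\ell$ fresh blocks of $v$ samples, where $v$ is the least integer with
$$v^\ell\ge\frac{600\Lambda m_t(t+1)^2}{\rho^{2\ell}(1-\beta)^2}.$$
Let $S$ be the list of $\mathcal M_1$. For each choice $\mathbf i=(i_1,\dots,i_\ell)$ of one sample per block, $\mathcal M_1$ computes
$$s_{\mathbf i}=\sum_{j\in S}x_j^{(i_1)}\cdots x_j^{(i_\ell)}.$$
It rounds $s_{\mathbf i}$, randomly and without bias, to an adjacent multiple $\hat s_{\mathbf i}$ of $\sqrt{\Lambda m_t}$. Since $\mathbb Es_{\mathbf i}^2\le\Lambda m_t$, a signed unary code sends $\hat s_{\mathbf i}$ in at most three bits on average. Machine $\mathcal M_2$ keeps the $m_{t+1}$ members of its list with the largest scores
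$$Z_k=v^{-\ell}\sum_{\mathbf i}\hat s_{\mathbf i}\,y_k^{(i_1)}\cdots y_k^{(i_\ell)}.$$
The same is done simultaneously with the roles exchanged.

Suppose both endpoints are still listed. Put $r_j=\rho Q_{jJ}Q'_{Kk}$. Then $\mathbb EZ_k=\sum_{j\in S}r_j^\ell$, so $\mathbb E(Z_K-Z_k)\ge\rho^\ell(1-\beta)$ for $k\ne K$. Without rounding, Wick's formula gives the variance of $Z_k$ as
$$\sum_{j,j'\in S}\Big[\Big(r_jr_{j'}+\frac{Q_{jj'}+r_jr_{j'}}v\Big)^\ell-(r_jr_{j'})^\ell\Big]\le\frac{\Lambda m_t}{v^\ell}+\frac{3^\ell\Lambda^2}v.$$
Rounding adds at most $\Lambda m_t/v^\ell$. By Chebyshev's inequality,
$$\Pr(Z_k\ge Z_K)\le\frac{8}{600(t+1)^2}+O(1/v).$$
By Markov's inequality, $K$ is dropped with at most twice this probability. Over all stages and both machines, the failure probability is at most $0.09+o(1)$.

At the end, the machines name their $O(m/\ln m)$ remaining candidates and run the sign method on them, with fresh samples and $\delta=1/m$. The protocol uses $O(m^{1/\ell})=o(n)$ samples. Its expected length is at most $C\Lambda m\rho^{-2\ell}(1-\beta)^{-2}$. Aborting at ten times this length adds at most $0.1$ to the error. $\square$

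**Remark 3.** The saving requires interaction. Suppose $\mathcal M_1$ sends a single message $U$, and give the central machine all data of $\mathcal M_2$. The divergence between $P^\rho_{jk}$ and $P_0$ on this view is $I(U;Y_k)\le\rho^2I(U;X_j)$, by the Gaussian strong data processing inequality (see [7]). Lemma 1 and Fano's inequality then give $B=\Omega(m\ln m/(\Lambda\rho^2))$ for every $n$.

## 6 Conclusion

At the sample size of [1], joint encoding, interaction and knowledge of all but one edge together save at most a constant factor over the sign method. With polynomially many samples, the optimal cost falls by a factor of order $\rho^2$ each time $n$ passes a root $d^{1/\ell}$.

We have not determined the cost when $n\rho^2/\ln d\to\infty$ but $n=d^{o(1)}$. There it lies between orders $d\kappa/\rho^2$ and $d\ln d/\rho^2$. Also, the lower bound in Theorem 2 uses compactness, so it does not say how large $m$ must be.

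## Appendix A: Proof of the Lower Bound in Theorem 2

If $\ell=1$ or $\rho^{2\ell}>1/520$, the bound follows from (9). Otherwise, we show that for every fixed $\theta$, protocols with $B\le\theta m/\Lambda$ satisfy
$$\limsup_{m\to\infty}\Pr(\hat J=J)\le26\rho^{2\ell}(\theta+5). \tag{10}$$
For $\theta=\rho^{-2\ell}/60$ the right side is below $3/4$, which proves the theorem.

The idea is that $m$ features are too many for the transcript to bias, on average over the features, any statistic of degree below $\ell$. The remaining statistics behave like Gaussian variables with correlation at most $\rho^\ell$. Their first-order contribution is a martingale and averages out, which leaves order $\rho^{2\ell}$.

### A.1 Limits of Bounded Functions

Limits in Lemma 5 are along a free ultrafilter on the values of $m$. We use the lemma to prove uniform bounds with an $o(1)$ term, by applying it to a supposed sequence of counterexamples.

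**Lemma 5.** *Let $f_m,g_m:\mathbb R^n\to[0,e^u]$. There are countably many independent standard normal variables $\zeta_\omega$ with weights $s_\omega\ge1$, unit-norm polynomials $p_{\omega,m}$ of degree $s_\omega$, and functions $\Phi,\Psi$ of $\zeta$ with values in $[0,e^u]$, with the following properties.*

1. *For every $s$, the Gram matrix of $f_m^{=s},g_m^{=s}$ converges to that of $\Phi^{=s},\Psi^{=s}$. Here $H_\nu(\zeta)$ is assigned degree $\sum_\omega s_\omega\nu_\omega$.*
2. *For bounded continuous $\chi$ of finitely many variables, $\int\chi(p_m)\to\mathbb E\chi$, $\int f_m\chi(p_m)\to\mathbb E\Phi\chi$ and $\int g_m\chi(p_m)\to\mathbb E\Psi\chi$.*

*Proof.* Let $\mathbb H_s$ be the Hilbert space of $L^2$-bounded sequences with $q_m=q_m^{=s}$, with the limiting inner product and modulo null sequences. Call an element *primitive* if it is orthogonal to $(qq')^{=s}$ for all $q\in\mathbb H_i$, $q'\in\mathbb H_{s-i}$ and $0<i<s$. Choose an orthonormal basis $(p_\omega)$ of the primitive elements in each degree.

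Write an element of $\mathbb H_s$ as $I_s(\mathsf t_m)$, the Wiener chaos of a symmetric tensor. We have $\langle I_s(\mathsf t),I_i(\mathsf a)I_{s-i}(\mathsf b)\rangle=s!\langle\mathsf t,\mathsf a\otimes\mathsf b\rangle$. So for a primitive element, each $n^i\times n^{s-i}$ flattening $\mathsf M$ of $\mathsf t_m$ has operator norm tending to zero. Hence the contraction norms $\|\mathsf M\mathsf M^T\|_F$ tend to zero.

The theorem of Nualart–Peccati and Peccati–Tudor [18, Theorems 5.2.7 and 6.2.3] states that finitely many chaos elements of fixed degrees, with vanishing contractions and covariance tending to $I$, converge to independent standard normals. Moments converge too, by (F1). Thus $\Pi(\zeta)\mapsto(\Pi(p_m))_m$ is an isometry on polynomials $\Pi$.

Polynomials of weighted degree at most $L$ have dense image in $\bigoplus_{s\le L}\mathbb H_s$. This follows by induction on $L$. Indeed, the primitive elements and the elements $(qq')^{=L}$ span a dense subspace of $\mathbb H_L$. The difference $qq'-(qq')^{=L}$ has lower degree, and multiplication is continuous by (F1).

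Taking orthogonal complements, the isometry identifies weighted degree $s$ with $\mathbb H_s$. Let $\Phi^{=s}$ and $\Psi^{=s}$ correspond to $(f_m^{=s})$ and $(g_m^{=s})$. They involve countably many variables, and part 1 holds. Part 2 holds for polynomial $\chi$, and then in general by $L^2$ approximation. It implies $0\le\Phi,\Psi\le e^u$. $\square$

By part 1, $\langle f_m,T_\rho g_m\rangle\to\langle\Phi,T_\rho\Psi\rangle$, where $T_\rho$ now gives $\zeta_\omega$ the correlation $\rho^{s_\omega}$. Call $\zeta_\omega$ *low* if $s_\omega<\ell$, and *high* otherwise. A function of degree below $2\ell$ is affine in the high variables.

### A.2 Regular Densities

We use the standard fact that a density $\phi$ with mean vector $\alpha$ has $|\alpha|^2\le2D(\phi)$.

**Lemma 6.** *Let $\phi,\psi$ be bounded densities with mean vectors $\alpha,\alpha'$. Let $\zeta,\zeta'$ be standard Gaussian sequences with independent coordinate pairs of correlations $w_\omega\in[0,w]$, where $w\le1/4$. Then*
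$$\mathbb E\phi(\zeta)\psi(\zeta')\ge1+\sum_\omega w_\omega\alpha_\omega\alpha'_\omega-12w^2\big(D(\phi)+D(\psi)+4\big).$$

*Proof.* By conditioning and passing to a limit, assume there are finitely many coordinates. Applying $T_{w_\omega/w}$ to coordinate $\omega$ of $\psi$ does not increase $D(\psi)$, so assume all $w_\omega=w$.

First suppose $\phi,\psi\le e^v$, and put $G(x)=2v-\ln\langle\phi,T_x\psi\rangle\ge0$. Expanding the logarithm of (4) to second order in $y$ gives $G''\le2G/(1-x)^2\le4G$ on $[0,1/4]$. Also $G(0)=2v$, and $G'(0)=-\alpha\cdot\alpha'$ has absolute value at most $2v$. Taylor's formula gives $\max G\le\frac52v+\frac18\max G$ on this interval, so $G\le3v$. A second use of Taylor's formula gives
$$\langle\phi,T_w\psi\rangle\ge e^{w\alpha\cdot\alpha'-6vw^2}\ge1+w\,\alpha\cdot\alpha'-6vw^2.$$

In general, split $\phi$ according to the least integer $i\ge1$ with $\phi\le e^i$. If piece $i$ has mass $q_i$, its normalization is at most $e^{v_i}$, where $v_i=i+\ln(1/q_i)$. Gibbs' inequality gives $\sum q_iv_i\le2\sum q_ii\le2D(\phi)+4$. Split $\psi$ in the same way, use $v=v_i+v'_{i'}$ for each pair of pieces, and average. $\square$

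Consider the functions $\chi(p_1,\dots,p_N)$, where $\chi:\mathbb R^N\to[0,1]$ is $N$-Lipschitz and the $p_i$ have degree below $\ell$ and norm at most one. They have a $1/N$-net in $L^2$ of size $\exp(O_{N,\ell}(n^{\ell-1}))$. To see this, discretize the coefficients of the $p_i$, and discretize $\chi$ on a large cube. Letting $N$ grow slowly, we obtain families $\mathcal N_m$ of $[0,1]$-valued functions, containing zero, such that:

- $\ln|\mathcal N_m|=o(m)$;
- for each fixed Lipschitz $[0,1]$-valued $\chi$ of finitely many low variables, $\chi(p_m)$ is within $o(1)$ of $\mathcal N_m$ in $L^2$.

**Definition 2 (Regular Density).** A density $\bar f$ is regular if $D(\bar f)\le\theta+1$ and $\int(\bar f-1)h\le(\ln|\mathcal N_m|/m)^{1/4}$ for all $h\in\mathcal N_m$.

**Lemma 7.** *Fix $u$. Uniformly over $f,g$ with values in $[0,e^u]$ that lie below regular densities, $\|f^{<2\ell}\|_2^2\le2\theta+7+o(1)$ and*
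$$\langle f,T_\rho g\rangle\ge\langle f^{<2\ell},T_\rho g^{<2\ell}\rangle-26\rho^{2\ell}(\theta+5)-o(1).$$

*Proof.* Pass to the limits $\Phi,\Psi$. Let $\Phi_0=\mathbb E[\Phi\mid\text{low}]$, and let $\Phi_1$ be the Hermite component of $\Phi$ that is linear in the high variables. Define $\Psi_0,\Psi_1$ likewise. Regularity and Lemma 5 give $\mathbb E\Phi\chi\le\mathbb E\chi$ for the low test functions above, so $\Phi_0\le1$.

For bounded continuous $\chi\ge0$, the variational formula for $D$ gives $\mathbb E\Phi\chi\le\theta+1+\ln\mathbb Ee^\chi$. Approximating $\chi=\max(\ln\Phi,0)$ yields $\mathbb E\Phi\ln\Phi\le\theta+2$. Hence $\mathbb E\Phi\ln(\Phi/\Phi_0)\le\theta+3$. Given the low variables, $\Phi/\Phi_0$ is a density. The bound on its mean gives $\|\Phi_1\|_2^2\le2(\theta+3)$. Since $\Phi^{<2\ell}=(\Phi_0+\Phi_1)^{<2\ell}$, the first claim follows.

Now condition on the low variables of both sides. Apply Lemma 6 to $\Phi/\Phi_0$ and $\Psi/\Psi_0$ with $w=\rho^\ell$. Multiplying by $\Phi_0\Psi_0$, using $\Phi_0,\Psi_0\le1$ and averaging gives
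$$\langle\Phi,T_\rho\Psi\rangle\ge\langle\Phi_0+\Phi_1,T_\rho(\Psi_0+\Psi_1)\rangle-12\rho^{2\ell}(2\theta+10).$$
Removing the degrees $2\ell$ and above from the inner product on the right changes it by at most $\rho^{2\ell}(2\theta+7)$. $\square$

**Lemma 8.** *Fix $u\ge1$, and let $\mathcal H=\{h\in e^{2u}\mathcal N_m:\|h\|_4\le2\}$. Uniformly over all $A:\mathbb R^n\to[0,e^u]$,*
$$\|A^{<2\ell}\|_2\le3^{\ell+1}\sqrt u\,\max_{h\in\mathcal H}\langle A,h\rangle+4\sqrt u\,e^{-u}+o(1).$$

*Proof.* Let $\Phi$ be the limit of $A$. Let $\psi$ be a unit vector of degree below $2\ell$ with $\mathbb E\Phi\psi=\|\Phi^{<2\ell}\|_2$. Given the low variables, $\psi$ is normal. Let $q^2$ be its conditional second moment, with $q\ge0$. Then $\|q\|_2=1$, and $\|q\|_4\le3^\ell$ by (F1).

The normal tail bound gives $\mathbb E(\psi-3\sqrt u\,q)_+\le e^{-2u}$. Also $\mathbb E(q-e^{2u})_+\le e^{-2u}$. As $\Phi\le e^u$,
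$$\mathbb E\Phi\psi\le3\sqrt u\,\mathbb E[\Phi\min(q,e^{2u})]+4\sqrt u\,e^{-u}.$$
Approximate $3^{-\ell}\min(q,e^{2u})$ by Lipschitz functions of finitely many low variables, and apply Lemma 5. $\square$

### A.3 Stopping the Protocol

We work under $P_0$ and reveal the transcript continuously. If the next bit has conditional probability $\pi$ of being one, run a Brownian motion from $\pi$ until it hits $0$ or $1$, and take that value as the bit. This generates the rectangle $R$ with its correct law in a Brownian filtration $(\mathcal F_t)$. Put
$$\bar f_t=\mathbb E\Big[\frac1m\sum_jf_{R,j}\,\Big|\,\mathcal F_t\Big],\qquad\bar g_t=\mathbb E\Big[\frac1m\sum_kg_{R,k}\,\Big|\,\mathcal F_t\Big].$$
These are continuous martingales starting at the constant function $1$. They never move at the same time, because the machines are independent given each prefix of the transcript.

For $h$ with values in $[0,1]$, (F3) and Hoeffding's lemma show that $\frac1m\sum_jh(X_j)$ is sub-Gaussian with variance proxy $\Lambda/(4m)$. So for any fixed finite family $\mathcal N$ of such functions,
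$$\mathbb E\max_{h\in\mathcal N}\int(\bar f_\infty-1)h\le\sqrt{\Lambda\ln|\mathcal N|/(2m)}. \tag{11}$$
Lemma 1 and convexity give $D(\bar f_\infty)\le(\Lambda/m)\ln(1/P_0(R))$. This logarithm has mean at most $B\ln2$, and exceeds $B\ln2+s$ with probability at most $e^{-s}$. Hence $\mathbb ED(\bar f_\infty)\le\theta$ and $\mathbb E(D(\bar f_\infty)-\theta)_+\le\Lambda/m$. By Doob's maximal inequality, with probability $1-o(1)$, both $\bar f_t$ and $\bar g_t$ are regular for all $t$.

Fix $u>1$, and let $\tau(x)$ be the first time at which $\bar f_t(x)=e^u$. Stopping separately at each point $x$ gives the bounded martingale
$$\tilde f_t=\bar f_{t\wedge\tau}=f_t+A_t,\qquad f_t=\bar f_t\mathbf 1_{t<\tau},\qquad A_t=e^u\mathbf 1_{\tau\le t}.$$
Define $\tilde g_t=g_t+A'_t$ likewise. Values at $t=\infty$ are limits. Convexity of the function $\varphi$ from Lemma 2 gives
$$\epsilon_u:=\mathbb E\int A_\infty\le\theta/(u-1).$$
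Lemma 7 applies to $f_t$, but $A_t$ need not lie below a regular density. It needs a separate bound.

**Lemma 9.** $\displaystyle\lim_{u\to\infty}\limsup_{m\to\infty}\mathbb E\sup_t\|A_t^{<2\ell}\|_2=0$.

*Proof.* Let $h\in\mathcal H$ maximize $\langle A_\infty,T_{1/2}h\rangle$. Apply Lemma 8 to $T_{1/2}A_t$ and use $A_t\le A_\infty$. This gives
$$\sup_t\|A_t^{<2\ell}\|_2\le C_\ell\sqrt u\,\big(\langle A_\infty,T_{1/2}h\rangle+e^{-u}\big)+o(1).$$
It therefore suffices to prove
$$\mathbb E\langle A_\infty,T_{1/2}h\rangle\le\tfrac83\epsilon_u^{3/4}+o(1). \tag{12}$$

Put $M_t=\mathbb E[h\mid\mathcal F_t]$ and $h_t=T_{1/2}M_t$. By optional stopping at each point, the left side of (12) equals $\mathbb E\int A_\infty h_\tau$.

We first reduce to finitely many times. Fix $\varepsilon>0$. Let $\sigma_0=0$, and let $\sigma_{i+1}$ be the first time after $\sigma_i$ at which $\|M_t-M_{\sigma_i}\|_2=\varepsilon$. The increments $\Delta_i=M_{\sigma_{i+1}}-M_{\sigma_i}$ satisfy $\|\Delta_i\|_2\le\varepsilon$ and $\sum_i\mathbb E\|\Delta_i\|_2^2\le4$. So $\Pr(\sigma_N<\infty)\le4/(N\varepsilon^2)$. By Doob's inequality and (F1),
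$$\mathbb E\int\sup_i\sup_{\sigma_i\le t\le\sigma_{i+1}}|h_t-h_{\sigma_i}|^4\le(4/3)^4\sum_i\mathbb E\|\Delta_i\|_2^4\le13\varepsilon^2.$$
Thus, at a cost of $O_u(\varepsilon^{1/2}+1/(N\varepsilon^2))$, we may bound $h_\tau$ by $\max\{h_{\sigma_i}:i\le N,\ \sigma_i\le\tau\}$.

At each point, this maximum is $\mathcal F_\tau$-measurable and at most $H=\max_{i\le N}h_{\sigma_i}$. Since $A_\infty=\bar f_\tau\mathbf 1_{\tau<\infty}$, optional stopping and Hölder's inequality bound its contribution by
$$\mathbb E\int\bar f_\infty\mathbf 1_{\tau<\infty}H\le\epsilon_u^{3/4}\Big(\mathbb E\int\bar f_\infty H^4\Big)^{1/4}.$$

We remove $\bar f_\infty$ by Maurey's sampling argument. Each $h_{\sigma_i}$ is a convex combination of members of $T_{1/2}\mathcal H$. Replace it by the average of $N'$ independent draws from that combination. At each point, this changes $H^4$ by $O_{u,N}(N'^{-1/2})$ in mean absolute value, given $\mathcal F_\infty$. The new function lies in a fixed bounded family of size $e^{o(m)}$, so (11) applies. Letting $N'$ grow after $m$, and using Doob's inequality,
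$$\mathbb E\int\bar f_\infty H^4\le\mathbb E\int H^4+o(1)\le(8/3)^4+o(1).$$
Letting $N\to\infty$ and then $\varepsilon\to0$ proves (12). $\square$

### A.4 Completion of the Proof

Fix $0<\eta<1$ and put $M=\sqrt{2\theta+7}+2$. Let $\mathcal G$ be the event that, for all $t$, the densities $\bar f_t,\bar g_t$ are regular and $\|A_t^{<2\ell}\|_2,\|(A'_t)^{<2\ell}\|_2\le\eta$. By Lemma 9, we can fix $u$ so that $\Pr(\mathcal G)\ge1-\eta$ for large $m$.

Since $\tilde f_t$ and $\tilde g_t$ never move together,
$$\Xi_t=\langle\tilde f_t^{<2\ell},T_\rho\tilde g_t^{<2\ell}\rangle$$
is a martingale with $\Xi_0=1$. Stop it when $\|\tilde f_t^{<2\ell}\|_2$ or $\|\tilde g_t^{<2\ell}\|_2$ reaches $M$. The stopped process is bounded by $M^2$. By Lemma 7, for large $m$ it is never stopped on $\mathcal G$. Hence $\mathbb E[\Xi_\infty\mathbf 1_{\mathcal G}]\ge1-M^2\eta$.

On $\mathcal G$, replacing $\tilde f_\infty,\tilde g_\infty$ by $f_\infty,g_\infty$ changes $\Xi_\infty$ by at most $2M\eta$. Lemma 7 and the nonnegativity of $\langle f_\infty,T_\rho g_\infty\rangle$ give
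$$\mathbb E\langle f_\infty,T_\rho g_\infty\rangle\ge1-26\rho^{2\ell}(\theta+5)-(M^2+2M)\eta-o(1).$$
Finally, (2) and $g_\infty\le\min(\bar g_\infty,e^u)$ give
$$\Pr(\hat J\ne J)=\mathbb E\Big\langle\bar f_\infty-\frac1mf_{R,\hat J},\,T_\rho\bar g_\infty\Big\rangle\ge\mathbb E\langle f_\infty,T_\rho g_\infty\rangle-\frac{e^u}m.$$
Letting $m\to\infty$ and then $\eta\to0$ proves (10). $\square$
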